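\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sti}{\mathsf{STIT}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\GA}{\mathsf{GA}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\D}[1]{\mathbf{D#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\RB}{R_{\Box}}
\newcommand{\RO}[1]{R_{\otimes_{#1}}}
\newcommand{\rel}{\mathcal{R}}
\newcommand{\Pass}{\mathit{Pass}}

\title{When Does Ought-implies-Can Need Systems of Rules?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Berkel and Lyon capture readings of Ought-implies-Can (OiC) by labelled sequent calculi for deontic $\sti$ logic. Some of these calculi use a \emph{system of rules}, i.e.\ several rules tied together by a global condition on derivations. We ask when the logic itself forces this non-locality, for structural rules written in the relational vocabulary of the frames, without equality. Among their logics there is exactly one such case: the single-agent logic for Ought implies Ability. Local rules that derive this logic derive all of Horty's logic of dominance ought. We then consider arbitrary OiC principles with a positive consequent, over frames whose ideal worlds lie in the current moment. For one agent, we determine which principles have a local calculus. For two or more agents, every principle whose antecedent is a single obligation has one. Principles about the joint obligations of several agents behave differently: with two agents there is no bound on the depth of the systems they need, and with three or more agents every depth is the exact requirement of some principle.

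\medskip
\noindent\textit{Keywords:} Deontic logic, $\sti$ logic, Ought implies can, Labelled sequent calculus, Geometric rules, Systems of rules
\end{abstract}

\section{Introduction}\label{sect:intro}

In the logic of `Seeing To It That' ($\sti$) \cite{BelPerXu01}, an agent is able to bring something about when \emph{some} choice of hers secures it in \emph{every} resulting world. This notion of ability supplies the `can' in the principle of \emph{Ought-implies-Can} (OiC) that holds in Horty's deontic $\sti$ logic \cite{Hor01,Mur05}. Van Berkel and Lyon \cite{BerLyo21} separate that reading from nine others (see also \cite{Ber23}). They locate all ten in a lattice of sixteen labelled sequent calculi, which has Horty's logic at its top.

The quantifier pattern of ability leaves a trace in these calculi. A \emph{geometric} frame condition turns into an ordinary, local rule \cite{Neg05}. The condition that each agent has a wholly ideal choice, called $\D5$ in \cite{BerLyo21}, is not geometric. It is handled there by one of Negri's \emph{systems of rules} \cite{Neg16}, in which a rule may only be applied above a matching application of another rule. However, a logic is determined by many classes of frames, and a calculus may be built on any of them. So the shape of $\D5$ does not settle the following question: \emph{which readings of OiC really need systems of rules, and how deep must these systems be?} We call the least sufficient depth the \emph{level} of a logic. Level $0$ means that local rules suffice. As in \cite{BerLyo21}, rules may mention the accessibility relations, but neither equality nor further predicates.

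We study all OiC principles with a positive consequent, over frames in which ideal worlds belong to the current moment (Sect.~\ref{sect:logics} and~\ref{sect:rules}). There are three main results. First, for a single agent we find the weakest strengthening of each principle that has a local calculus (Sect.~\ref{sect:one}). For Ought implies Ability this is Horty's logic. Thus, local rules cannot keep these two positions apart.

Second, the obstacle disappears when another agent is present. For two or more agents, every set of principles about individual obligations has a cut-free calculus with finitely many local rules, whatever the nesting of operators in `can' (Sect.~\ref{sect:many}). A further construction removes $\D5$ when ideal worlds may lie outside the moment. Together, these results give the level of every logic of \cite{BerLyo21} (Sect.~\ref{sect:lattice}).

Last, we turn to principles that say what can be done given the obligations of all agents (Sect.~\ref{sect:joint}). With three or more agents every level occurs, and with two agents the levels are unbounded. These principles are Sahlqvist formulae. Hence Negri's hierarchy, without equality, is strict for Sahlqvist \emph{logics}, and not merely for their frame conditions.

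Earlier work on labelled calculi gives upper bounds. Negri \cite{Neg16} shows that systems of rules cover all Sahlqvist logics, and De Domenico and Greco \cite{DomGre22} compute geometric rules from the correspondents of analytic inductive axioms. Dyckhoff and Negri \cite{DycNeg15} make any first-order theory geometric by adding predicates, which is why our question must fix the vocabulary. Ciabattoni and Genco \cite{CiaGen18} remove two-layer systems of unlabelled rules by passing to hypersequents. The later $\sti$ calculi of Lyon and van Berkel \cite{LyoBer24} are local, but they assume Horty's frame conditions. Closest in spirit are the limitative results on structural rules in display calculi \cite{Kra96,CiaRam16}, and Kracht's grading of Sahlqvist correspondents by quantifier alternation \cite{Kra99}. We know of no earlier lower bound on the depth of labelled systems of rules that covers all classes of frames determining a logic.

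\section{Deontic STIT Logic and its OiC Principles}\label{sect:logics}

We begin with the setting of \cite{BerLyo21}. Let $Ag=\{1,\dots,n\}$. Formulae are built from atoms by the Boolean connectives and the operators $\Box$ (`it is settled that'), $[i]$ (`$i$ sees to it that') and $\otimes_i$ (`it ought to be for $i$ that'). Their duals are $\Diamond$, $\dia i$ and $\ominus_i$.

\begin{definition}\textbf{(Frames and Logics)}
A \emph{$\DS_n$-frame} is a non-empty set of worlds with binary relations $\RB$, $R_{[i]}$, $\RO i$ ($i\in Ag$), interpreting the three boxes, such that:
\begin{itemize}\itemsep0pt
\item[\textbf{C1}] $\RB$ is an equivalence relation. Its classes are called \emph{moments}.
\item[\textbf{C2}] $R_{[i]}\subseteq\RB$ is an equivalence relation. Its classes are called \emph{$i$-choices}.
\item[\textbf{C3}] Any choices in one moment, one for each agent, have a non-empty intersection. We call such an intersection an \emph{outcome}.
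\item[$\D1$] $\RB wv$ and $\RO i wu$ imply $\RO i vu$.
\end{itemize}
The following optional conditions are imposed for all agents at once:
\begin{itemize}\itemsep0pt
\item[$\D2$] $\forall w\exists v\,\RO i wv$.
\item[$\D3$] $\forall w,v\,(\RO i wv\to\RB wv)$.
\item[$\D4$] $\forall w,v,u\,(\RO i wv\land R_{[i]}vu\to\RO i wu)$.
\item[$\D5$] $\forall w\exists v\,(\RO i wv\land\forall u\,(R_{[i]}vu\to\RO i wu))$.
\end{itemize}
For a set $\mathsf X$ of these, $\DS_n\mathsf X$ is the logic of the $\DS_n$-frames satisfying $\mathsf X$.
\end{definition}

The logic assigned to Ought implies Ability in \cite{BerLyo21} is $\DS_n\{\D3,\D5\}$. Horty's logic of dominance ought is $\DS_n\{\D2,\D3,\D4\}$ \cite{BerLyo19}.

A \emph{$\D3$-frame} is a $\DS_n$-frame satisfying $\D3$. In such a frame every moment is a generated subframe. Let $I_i=\{x\mid\RO i xx\}$ be the set of worlds \emph{ideal} for $i$. By $\D1$ and $\D3$, $\RO i wx$ holds iff $\RB wx$ and $x\in I_i$. We may therefore specify a $\D3$-frame by its moments, its choices and the sets $I_i$. A choice, of any agent, is \emph{$i$-full} if it is included in $I_i$.

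\begin{definition}\textbf{(OiC Principles)}
A formula is \emph{positive} if it is built from atoms, $\top$ and $\bot$ by $\land$, $\lor$ and the modal operators. An \emph{individual principle} is a formula $\otimes_ip\to\chi$, where $\chi$ is positive and has no atom other than $p$. A \emph{joint principle} is a formula $\otimes_1p_1\land\dots\land\otimes_np_n\to\chi$, where $\chi$ is positive with atoms among $p_1,\dots,p_n$. For a set $\Theta$ of principles, $\LL_n(\Theta)$ is the logic of the $\D3$-frames validating $\Theta$.
\end{definition}

The \emph{ideal valuation} interprets the atom under $\otimes_i$ in the antecedent as $I_i$. The next lemma is the usual minimal valuation argument \cite{BlaRijVen01}.

\begin{lemma}\label{lem:min}
A $\D3$-frame validates a principle iff its consequent is true at all worlds under the ideal valuation. In particular, this is a first-order condition.
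\end{lemma}

\begin{proof}
The ideal valuation makes the antecedent true everywhere. Any valuation making the antecedent true at $w$ includes the ideal valuation on the moment of $w$. The consequent is monotone, and its truth at $w$ depends only on that moment.
\end{proof}

From now on, consequents are evaluated under the ideal valuation. Each of the ten readings of \cite{BerLyo21}, in the final form given there, is equivalent to an individual principle (Fig.~\ref{fig:ten}). For the starred readings, move the violability conjunct of the antecedent to the consequent and simplify. Over $\D3$-frames, the conditions $\D2$, $\D4$ and $\D5$ are also expressed by individual principles, with consequents $\Diamond p$, $\otimes_i[i]p$ and $\Diamond[i]p$, respectively.

\begin{figure}[t]
\centering\small
\begin{tabular}{lllcc}
Label & Ought implies\dots & Consequent & $n=1$ & $n\geq2$\\\hline
$\mathsf{OiLP}$ & Logical Possibility & $\ominus_ip$ & 0 & 0\\
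$\mathsf{OiAP}$, $\mathsf{OiO}^*$ & Actually Possible; Opportunity & $\Diamond p$ & 0 & 0\\
$\mathsf{OiA}$, $\mathsf{OiA{+}O}^*$ & Ability; Ability and Opportunity & $\Diamond[i]p$ & 1 & 0\\
$\mathsf{OiV}^*$, $\mathsf{OiR}^*$ & Violability; Refrainability & $\top$ & 0 & 0\\
$\mathsf{OiCtrl}^*$ & Control & $\Diamond[i]p\lor\Box\dia ip$ & 1 & 0\\
$\mathsf{OiNC}$ & Normatively Can & $\otimes_i\Diamond p$ & 0 & 0\\
$\mathsf{OiNA}$ & Normatively Able & $\otimes_i\Diamond[i]p$ & 1 & 0
\end{tabular}
\caption{The ten readings as individual principles, with the levels of their logics over $\D3$-frames (Thm.~\ref{thm:one} and~\ref{thm:many}).}\label{fig:ten}
\end{figure}

\section{Local Rules and Systems of Rules for Deontic STIT}\label{sect:rules}

Our first-order language has the predicates $\RB$, $R_{[i]}$, $\RO i$ and no equality. For a set $T$ of sentences, a \emph{$T$-frame} is a $\DS_n$-frame satisfying $T$, and $\Log(T)$ is the logic of the $T$-frames. Since $\Box p\to\otimes_ip$ defines $\D3$, we have:
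\begin{equation}\label{eq:frames}
\text{if }\LL_n(\Theta)\subseteq\Log(T)\text{, then every $T$-frame is a $\D3$-frame validating }\Theta.
\end{equation}

\begin{definition}\textbf{(Generalized Geometric Axioms \cite{Neg16} and Levels)}
The class $\GA_k$ consists of the formulae
\[\textstyle\forall\bar x\,(P\to\bigvee_j\exists\bar y_jM_j),\]
where $P$ is a conjunction of atoms, and each $M_j$ is a conjunction of atoms and, if $k>0$, of $\GA_{k-1}$-formulae. Conjunctions, disjunctions and quantifier strings are finite and may be empty. The \emph{level} of a logic $L$ is the least $k$ such that $L=\Log(T)$ for a set $T$ of $\GA_k$-sentences.
\end{definition}

All our upper bounds use a finite $T$, while the lower bounds allow $T$ to be infinite. Negri \cite{Neg16} converts a $\GA_k$-sentence into a system with at most $k+1$ layers of rules, and the resulting labelled calculus is sound and complete for the corresponding frames. This explains the definition, but no proof below depends on it.

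At level $0$ we can stay with the cut-free base calculus $\mathsf{G3DS}_n$ of \cite{BerLyo21}. Its sequents $\rel\vdash\Gamma$ consist of relational atoms $\rel$ and labelled formulae $\Gamma$. An atom $\RO ixy$ \emph{holds in} $\rel$ if it occurs there. An atom $R_{[i]}xy$ holds in $\rel$ if $x$ and $y$ are joined by a possibly empty undirected path of $R_{[i]}$-atoms. For $\RB xy$, the path may use $\RB$-atoms and the choice atoms of all agents. The \emph{local rule} of a $\GA_0$-sentence is
\[
\frac{\rel,M_j\vdash\Gamma\quad\text{for all }j}{\rel\vdash\Gamma}
\]
where $\bar x$ is instantiated by labels for which $P$ holds in $\rel$, and the labels $\bar y_j$ are fresh.

\begin{proposition}\label{prop:calc}
Let $T$ be a set of $\GA_0$-sentences. Then $\mathsf{G3DS}_n$ with the local rules of $T$ derives $\vdash x:\phi$ iff $\phi\in\Log(T)$.
\end{proposition}

\begin{proof}
An interpretation in a $T$-frame that falsifies the conclusion of a local rule satisfies $P$. Reinterpreting some $\bar y_j$ then falsifies a premise. This gives soundness. For completeness, include all instances of the new rules, fairly, in the reduction tree from the appendix of \cite{BerLyo21}. The relations of the countermodel read off an open branch consist of the atoms that hold in some sequent of the branch. Hence every instance of $P$ true in that model has been treated by its rule, and the model satisfies $T$.
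\end{proof}

We will use some syntactic observations. Let $\mathsf E_k$ be the class of consequents $\bigvee_j\exists\bar y_jM_j$ allowed in $\GA_k$. Up to equivalence, $\mathsf E_k$ is closed under $\land$, $\lor$ and $\exists$, and
\[\GA_k\subseteq\mathsf E_{k+1},\qquad\GA_k\subseteq\Pi_{2k+2}.\]
It follows by induction that the first-order translation of a positive consequent lies in some $\mathsf E_k$. So the logic of every principle has a finite level.

A condition is \emph{geometric} if it is equivalent to a finite conjunction of $\GA_0$-formulae. Geometric conditions include $\mathsf E_0$ and are closed under $\land$ and $\forall\bar x(P\to\cdot)$. They are also closed under $\lor$: after renaming variables, $\forall\bar x(P\to A)\lor\forall\bar x'(P'\to A')$ is equivalent to $\forall\bar x\bar x'(P\land P'\to A\lor A')$. Finally, we recall a standard preservation property.

\begin{lemma}\label{lem:retract}
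Let $F'$ be an induced substructure of $F$, and let $f:F\to F'$ be a homomorphism that fixes $F'$ pointwise. Every $\GA_0$-sentence true in $F$ is true in $F'$.
\end{lemma}

\begin{proof}
If a tuple of $F'$ satisfies $P$, take witnesses for some $M_j$ in $F$ and apply $f$ to them.
\end{proof}

\section{A Formal Analysis of Individual Principles}\label{sect:individual}

We first show that nesting operators yields only finitely many readings of `can'. A \emph{literal} is a formula $p$, $[l]p$ or $\dia lp$ with $l\in Ag$. An \emph{existential basic formula} is $\Diamond\gamma$ or $\ominus_j\gamma$, where $\gamma$ is a conjunction of literals. A \emph{universal basic formula} is $\Box\delta$ or $\otimes_j\delta$, where $\delta$ is a disjunction of literals. Both $\gamma$ and $\delta$ may be empty.

\begin{lemma}\label{lem:nf}
Let $\chi$ be positive with $p$ as its only atom. Over $\D3$-frames, $\Box\chi$ is effectively equivalent to an $\land,\lor$-combination of basic formulae.
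\end{lemma}

\begin{proof}
We show by induction that $\chi$ is equivalent to an $\land,\lor$-combination of literals and basic formulae. For a diamond, put its argument in disjunctive normal form and distribute the diamond over the disjunction. Basic conjuncts are constant on each moment and can be moved out of its scope. If the diamond is $\Diamond$ or $\ominus_j$, what remains is basic.

If the diamond is $\dia l$, move out $[l]p$ and $\dia lp$ as well, leaving $\dia l\gamma$. If $\gamma$ has a conjunct $[h]p$, a conjunct $p$ is redundant and we delete it. If $p$ is still a conjunct, then $\gamma$ is equivalent to $p$, and we obtain a literal. Otherwise the truth of $\gamma$ depends only on the choices of agents other than $l$. Then $\dia l\gamma$ is equivalent to $\Diamond\gamma$ by \textbf{C3}.

Boxes are treated dually. The step for the outer $\Box$ leaves only basic formulae.
\end{proof}

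Replacing $\chi$ by $\Box\chi$ does not change the frames of a principle. So we assume that consequents are in this \emph{normal form}, and that sets of individual principles are finite. Under the ideal valuation, literals express geometric conditions, and hence so do universal basic formulae. An existential basic formula without a literal $[l]p$ translates into $\mathsf E_0$. The remaining basic formulae, which translate into $\mathsf E_1$, are the only source of difficulty. In particular, individual principles have level at most $1$.

\subsection{One Agent}\label{sect:one}

Let $n=1$. By conjoining consequents, it suffices to consider a single principle $\theta$. Since $[1]p$ implies $p$ and $p$ implies $\dia1p$, we may assume that each $\gamma$ and $\delta$ has at most one literal. Let $\theta^\sharp$ result from $\theta$ by replacing the basic formulae $\Diamond[1]p$ and $\ominus_1[1]p$ with
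\[\eta:=\Diamond p\land\otimes_1[1]p,\]
which expresses Horty's conditions $\D2$ and $\D4$.

\begin{theorem}\label{thm:one}
For every individual principle $\theta$ in the one-agent language, $\LL_1(\theta^\sharp)$ is the least logic of level $0$ that includes $\LL_1(\theta)$. Consequently, $\LL_1(\theta)$ has level $0$ if $\theta$ and $\theta^\sharp$ are valid on the same $\D3$-frames, and level $1$ otherwise. It is decidable which case holds.
\end{theorem}

\begin{proof}
Call a choice \emph{full} if it is included in $I_1$, \emph{bad} if it is disjoint from $I_1$, and \emph{mixed} otherwise. Under the ideal valuation, $\Diamond\top$, $\otimes_1p$ and $\otimes_1\dia1p$ are true and $\Box\bot$ is false. The other basic formulae say the following about a moment:
\begin{center}
\begin{tabular}{ll}
$\Diamond[1]p$, $\ominus_1[1]p$ & some choice is full\\
$\Diamond p$, $\Diamond\dia1p$, $\ominus_1\top$, $\ominus_1p$, $\ominus_1\dia1p$ & some choice is not bad\\
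$\otimes_1\bot$ & every choice is bad\\
$\Box p$, $\Box[1]p$ & every choice is full\\
$\Box\dia1p$ & no choice is bad\\
$\otimes_1[1]p$ & no choice is mixed
\end{tabular}
\end{center}
As $\eta$ implies that some choice is full, $\LL_1(\theta)\subseteq\LL_1(\theta^\sharp)$. The frame condition of $\theta^\sharp$ is geometric, so $\LL_1(\theta^\sharp)$ has level $0$.

Now let $T$ be a set of $\GA_0$-sentences with $\LL_1(\theta)\subseteq\Log(T)$, and let $m$ be a moment of a $T$-frame $F$. By (\ref{eq:frames}), $F$ is a $\D3$-frame validating $\theta$. We must show that the consequent of $\theta^\sharp$ holds in $m$. If $m$ has no mixed choice, then $\eta$ holds iff some choice is full, and we are done.

Otherwise, let $x$ be an ideal world in a mixed choice of $m$. Delete all full choices of $m$, obtaining a moment $m'$ of a $\D3$-frame $F'$. The map that sends deleted worlds to $x$ and fixes the others preserves moments, choices and ideality. By Lem.~\ref{lem:retract}, $F'$ is a $T$-frame, so the consequent of $\theta$ holds in $m'$. The first line of the table is false in $m'$, and $\eta$ is false in $m$. Every other line has the same truth value in $m$ and $m'$, since both moments have a mixed choice and they have the same bad choices. Hence the consequent of $\theta^\sharp$ holds in $m$.

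For decidability, note that the table depends only on which of the three kinds of choice occur in a moment. There are seven cases to check.
\end{proof}

\begin{example}\label{ex:one}
For $\mathsf{OiA}$, the consequent of $\theta^\sharp$ is $\eta$. So any local rules that derive $\DS_1\{\D3,\D5\}$ also derive $\DS_1\{\D2,\D3,\D4\}$. They thereby identify `it ought to be for the agent that' with `the agent ought to see to it that', i.e.\ $\otimes_1p$ with $\otimes_1[1]p$. A moment with one full, one mixed and one bad choice separates $\theta$ from $\theta^\sharp$ for each of $\mathsf{OiA}$, $\mathsf{OiCtrl}^*$ and $\mathsf{OiNA}$. For the other rows of Fig.~\ref{fig:ten} we have $\theta^\sharp=\theta$.
\end{example}

Lem.~\ref{lem:retract} remains true when equality atoms are allowed. Adding equality to the local rules would therefore not change this outcome.

\subsection{Several Agents}\label{sect:many}

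Now let $n\geq2$. We start with $\mathsf{OiA}$, for which there are particularly simple rules.

\begin{example}\label{ex:joint}
Consider the following local rules, where $x$ is fresh in $(\mathsf{J1})$ and $\mathcal J$ abbreviates $\RO1wx,\dots,\RO nwx$:
\begin{center}
\AxiomC{$\rel,\mathcal J\vdash\Gamma$}
\RightLabel{$(\mathsf{J1})$}
\UnaryInfC{$\rel\vdash\Gamma$}
\DisplayProof
\qquad
\AxiomC{$\rel,\mathcal J,\RO iwy\vdash\Gamma$}
\RightLabel{$(\mathsf{J2}_i)$, if $R_{[i]}xy$ holds in $\rel$}
\UnaryInfC{$\rel,\mathcal J\vdash\Gamma$}
\DisplayProof
\end{center}
They say that some world is ideal for everyone, and that the $i$-choice of any such world is wholly ideal for $i$. These conditions imply $\D5$. We claim that, together with $\D3$, they determine exactly $\DS_n\{\D3,\D5\}$.

Let $G$ be a one-moment $\D3$-frame with an $i$-full $i$-choice $D_i$ for each $i$. Define a one-moment frame $F$ whose worlds are the triples $(g,A,h)$ with $g\in G$, $A\subseteq\{i\mid g\in D_i\}$ and $h\in Ag$. Two triples share an $i$-choice if their first components do and they agree on whether $i\in A$. A triple is ideal for $i$ if $i\in A$, or if $A=\emptyset$, $h=i$ and $g\in I_i$. Then \textbf{C3} is inherited from $G$, and the first projection is a bounded morphism onto $G$. Since $n\geq2$, the triples ideal for everyone are those with $A=Ag$. Such triples exist by \textbf{C3}, and their $i$-choices are $i$-full. So $F$ satisfies both conditions and refutes whatever $G$ refutes. For $n=1$, the same two rules express $\D2$ and $\D4$.
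\end{example}

For arbitrary principles we need a different idea. We pass to frames in which ideal worlds outside the full choices are rare. There, whether a choice is full can be tested against boundedly many responses of the other agents. This turns `some choice succeeds against all responses' into `for any $N$ responses, some choice succeeds against them', which is geometric.

\begin{definition}\textbf{(Thin Frames)}
A world is \emph{$i$-stray} if it belongs to $I_i$ but to no $i$-full choice. A $\D3$-frame is \emph{thin} if for every $i$:
\begin{itemize}\itemsep0pt
\item[\textbf{T1}] $I_i$ is a union of outcomes.
\item[\textbf{T2}] In each choice, at most $n+1$ outcomes contain an $i$-stray world.
\end{itemize}
\end{definition}

Thinness is geometric. This is clear for \textbf{T1}. Condition \textbf{T2} says that among any $n+2$ worlds of $I_i$ in one choice, either two share an outcome, or one satisfies a literal $[l]p$ when $p$ is read as $I_i$.

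Fix $i$ and put $N=n(n+2)$. For $\bar t=(t_1,\dots,t_N)$, define the $\mathsf E_0$-condition
\[\textstyle\Pass_l(x,\bar t):=\bigwedge_{s\leq N}\exists y\,\big(\RO iyy\land R_{[l]}xy\land\bigwedge_{h\neq l}R_{[h]}t_sy\big).\]

\begin{lemma}\label{lem:test}
Let $m$ be a moment of a thin frame.
\begin{itemize}\itemsep0pt
\item[(a)] If the $l$-choice of $x\in m$ is $i$-full, then $\Pass_l(x,\bar t)$ for all $\bar t\in m^N$.
\item[(b)] There is a $\bar t\in m^N$ such that, for all $l\in Ag$ and $x\in m$, $\Pass_l(x,\bar t)$ implies that the $l$-choice of $x$ is $i$-full.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \textbf{C3}. For (b), consider for each $l$ the tuples $(C_h)_{h\neq l}$ in which $C_h$ is an $h$-choice of $m$ that is not $i$-full. Take $n+2$ of these tuples, or all of them if there are fewer. For each tuple taken, put a world of $\bigcap_{h\neq l}C_h$ into $\bar t$. Fill the remaining places of $\bar t$ arbitrarily.

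Suppose that $\Pass_l(x,\bar t)$ holds and that the $l$-choice $C$ of $x$ is not $i$-full. For each tuple taken for $l$, the outcome $C\cap\bigcap_{h\neq l}C_h$ contains a world of $I_i$, and this world is $i$-stray. By \textbf{T2}, fewer than $n+2$ tuples were taken, so all were taken. By \textbf{T1}, the corresponding outcomes are included in $I_i$. Every other outcome in $C$ lies in an $i$-full choice of another agent. Hence $C\subseteq I_i$, a contradiction.
\end{proof}

The next lemma shows that nothing is lost by using thin frames. It is here that the second agent is needed: for $n=1$, thinness is just $\D4$.

\begin{lemma}\label{lem:cover}
Let $n\geq2$ and let $G$ be a countable one-moment $\D3$-frame. There is a thin frame $F$, with a bounded morphism onto $G$, that validates every individual principle valid on $G$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

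\begin{theorem}\label{thm:many}
Let $n\geq2$ and let $\Theta$ be a set of individual principles. Then $\LL_n(\Theta)$ has level $0$. It is axiomatized by $\mathsf{G3DS}_n$ with finitely many local rules, which can be computed from $\Theta$ if $\Theta$ is finite.
\end{theorem}

\begin{proof}
Let $\beta$ be an existential basic formula in a principle of agent $i$. Let $\beta'(w,\bar t)$ be its first-order translation under the ideal valuation, except that each literal $[l]p$, evaluated at $x$, is translated as $\Pass_l(x,\bar t)$. Then $\beta'$ is in $\mathsf E_0$. On thin frames, $\beta$ is true at $w$ iff
\[\textstyle\forall\bar t\,\big(\bigwedge_s\RB wt_s\to\beta'(w,\bar t)\big).\]
The two directions follow from parts (a) and (b) of Lem.~\ref{lem:test}. So on thin frames every basic formula is equivalent to a geometric condition. Hence the thin frames validating $\Theta$ are defined by a finite set $T$ of $\GA_0$-sentences, obtained effectively from the normal forms.

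Clearly $\LL_n(\Theta)\subseteq\Log(T)$. Conversely, let $\phi\notin\LL_n(\Theta)$. By Lem.~\ref{lem:min} and the L\"owenheim--Skolem theorem, $\phi$ is refuted on a countable $\D3$-frame validating $\Theta$, which we may restrict to one moment. Lem.~\ref{lem:cover} gives a $T$-frame refuting $\phi$. Now apply Prop.~\ref{prop:calc}.
\end{proof}

\subsection{The Levels of the Logics $\DS_n\mathsf X$}\label{sect:lattice}

To cover the whole lattice of \cite{BerLyo21}, we must still treat $\D5$ in the absence of $\D3$. We mark ideal choices from a world that no other world can reach, in the manner of the spy points of hybrid logic \cite{BlaSel95}.

\begin{lemma}\label{lem:spy}
For every $n\geq1$, $\DS_n\{\D5\}=\Log(T)$, where $T$ contains for each $i$:
\begin{gather*}
\forall w\exists v,z\,(\RO iwv\land\RO izz\land\RO izv),\\
\forall w,v,z,u\,(\RO iwv\land\RO izz\land\RO izv\land R_{[i]}vu\to\RO iwu).
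\end{gather*}
\end{lemma}

\begin{proof}
The two sentences imply $\D5$. Conversely, let $G$ be a $\DS_n$-frame satisfying $\D5$. We unravel it. The moments of $F_0$ are indexed by the non-empty finite sequences $\sigma$ of moments of $G$. Moment $\sigma$ is a copy of the last entry of $\sigma$, with worlds $(\sigma,g)$ and the same choices. Let $\RO i$ relate $(\sigma,g)$ to $(\sigma m',g')$ iff $\RO igg'$, and relate no other pairs. Then $F_0$ is a $\DS_n$-frame, and $(\sigma,g)\mapsto g$ is a bounded morphism onto $G$.

By $\D5$, for each $\sigma$ and $i$ there is an $i$-choice $C_{\sigma,i}$ of $F_0$ all of whose worlds are $\RO i$-successors of the worlds of $\sigma$. Obtain $F$ by adding a moment $\{z\}$, with $\RO i(z)=\{z\}\cup\bigcup_\sigma C_{\sigma,i}$. Since $F_0$ is a generated subframe of $F$, the frame $F$ refutes whatever $G$ refutes.

The first sentence holds in $F$ by construction. For the second, note that $z$ is the only $\RO i$-reflexive world. If $v=z$, then $w=u=z$. Otherwise $v$ and $u$ lie in some $C_{\sigma,i}$. Every $\RO i$-predecessor $w$ of $v$ is then $z$ or a world of $\sigma$, and in both cases $\RO iwu$.
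\end{proof}

\begin{theorem}\label{thm:lattice}
The logic $\DS_n\mathsf X$ has level $1$ if $n=1$ and $\mathsf X$ is $\{\D3,\D5\}$ or $\{\D2,\D3,\D5\}$. In all other cases it has level $0$.
\end{theorem}

\begin{proof}
The conditions $\D2$, $\D3$ and $\D4$ are geometric, and given $\D4$, condition $\D5$ is equivalent to $\D2$. As $\D5$ implies $\D2$, only $\{\D5\}$ and $\{\D3,\D5\}$ remain. The former is covered by Lem.~\ref{lem:spy}. The latter is covered by Ex.~\ref{ex:one} for $n=1$, and by Thm.~\ref{thm:many} for $n\geq2$.
\end{proof}

\section{A Formal Analysis of Joint Principles}\label{sect:joint}

Thm.~\ref{thm:many} rests on the freedom to shrink the sets $I_i$. A joint principle can remove this freedom, for instance by demanding that every world fulfil the obligations of at least one agent. We use such demands to encode games on trees, like those behind the strictness of quantifier alternation on finite structures \cite{ChaHar82,Sip83}. The additional task is to show that \emph{every} class of frames determining the logic contains the encoded games.

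Two players alternately move from a node of a finite tree to one of its children, starting at the root. A player who cannot move loses. For $r\geq1$, define trees $U_d$ and $V_d$, which depend on $r$, as follows:
\begin{itemize}\itemsep0pt
\item $U_0$ and $U_1$ consist of a single node.
\item For $d\geq1$, $V_d$ is $U_d$ with one additional copy of $U_{d-1}$ attached below its root.
\item For $d\geq1$, $U_{d+1}$ is a root with $2r+1$ copies of $V_d$ attached below it.
\end{itemize}
By induction, the first player loses on $U_d$ and wins on $V_d$, and both trees have height at most $d$.

\begin{definition}\textbf{(Grids, Encodings and Tightness)}
A \emph{grid} is a one-moment $\D3$-frame on a set $A\times B$, where the choices of agent $1$ are the rows $\{a\}\times B$, those of agent $2$ are the columns $A\times\{b\}$, and every other agent has a single choice.

An \emph{encoding} assigns a grid $G(S)$ to each finite tree $S$ of positive height. The rows are the nodes of even depth and the columns are the nodes of odd depth, together with a fixed finite set of extra rows and columns, adjacent to nothing. Whether $(a,b)\in I_i$ must depend only on whether $a$ and $b$ are adjacent, and on the depth of each (or its identity, if it is extra).

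A grid $G$ is \emph{tight} for a principle $\theta$ if it validates $\theta$ and the following holds: whenever $f$ is a bounded morphism onto $G$ from a one-moment $\D3$-frame $F$ validating $\theta$, we have $I_i^F=f^{-1}(I_i^G)$ for all $i$.
\end{definition}

Every bounded morphism $f$ between $\D3$-frames satisfies $I_i^F\subseteq f^{-1}(I_i^G)$. By monotonicity, under the ideal valuations of the two frames,
\begin{equation}\label{eq:pos}
\text{a positive formula true at $x$ is true at $f(x)$.}
\end{equation}

\begin{lemma}\label{lem:lower}
Let $n,d\geq2$, let $\theta$ be a joint principle, and fix an encoding. Suppose that for every $r$, the grid $G(V_d)$ is tight for $\theta$ and $G(U_d)$ does not validate $\theta$. Then $\LL_n(\theta)\neq\Log(T)$ for every set $T$ of $\Pi_d$-sentences without equality.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:joint}
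Let $k\geq1$.
\begin{itemize}\itemsep0pt
\item[(a)] For each $n\geq3$ there is a joint principle whose logic has level exactly $k$.
\item[(b)] For $n=2$ there is a joint principle whose logic has level at least $k$.
\end{itemize}
In both cases, the logic is not $\Log(T)$ for any set $T$ of $\Pi_{2k}$-sentences without equality.
\end{theorem}

\begin{proof}
Suppose that an encoding comes with positive formulae $\mu$ and $\nu$ such that, at each world $(a,b)$,
\[\mu\text{ holds iff $b$ is a child of $a$,}\qquad\nu\text{ holds iff $a$ is not a child of $b$.}\]
Define
\[\omega_0=\bot,\qquad\omega_{e+1}=\dia1\big(\mu\land[2](\nu\lor\omega_e)\big),\qquad\mathit{win}_k=\Diamond([1]\nu\land\omega_k).\]
On the row of a node $a$, the formula $\omega_e$ holds iff the player moving from $a$ can win within $e$ moves of her own, and $[1]\nu$ holds iff $a$ is the root. On extra rows, $\omega_e$ is false. Hence $\mathit{win}_k$ is true in $G(V_{2k})$ and false in $G(U_{2k})$. In each case we add a conjunct that holds in all encoded trees and ensures tightness. Lem.~\ref{lem:lower} with $d=2k$ then gives the last claim of the theorem. Since $\GA_{k-1}\subseteq\Pi_{2k}$, the level is at least $k$.

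(a) There are no extra rows or columns. Each world $(a,b)$ is ideal for exactly one agent: for $1$ if $b$ is a child of $a$, for $2$ if $a$ is a child of $b$, and for $3$ otherwise. Put $\mu=p_1$ and $\nu=p_1\lor p_3$, and take the consequent
\[\Box(p_1\lor p_2\lor p_3)\land\mathit{win}_k.\]
For tightness, let $f:F\to G(V_{2k})$ be as in the definition. Each $x\in F$ is ideal for some agent, and it can only be ideal for the unique agent for whom $f(x)$ is ideal. So $I_i^F=f^{-1}(I_i^G)$.

For the upper bound, $\omega_e$ translates into $\mathsf E_e$ by induction on $e$. The formulae $[1]\nu$ and $\Box(p_1\lor p_2\lor p_3)$ translate into $\GA_0\subseteq\mathsf E_k$. So the consequent translates into $\mathsf E_k$, and the frame condition is a $\GA_k$-sentence.

(b) With two agents we distinguish regions of the grid by giving every row and column a \emph{rank} in $\{0,1,2,3\}$. Nodes of depth $0,1,2,3$ modulo $4$ have rank $2,0,3,1$, respectively. There is one extra row and one extra column of each rank. A world $(a,b)$ with ranks $(s,t)$ is ideal for both agents if $t=s$, and for neither if $t=s+1$. In the remaining cases it is ideal for $1$ alone if $a$ and $b$ are adjacent, and for $2$ alone if they are not. Note that $t<s$ whenever $a$ and $b$ are both nodes.

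Ranks are definable by positive formulae. Put $\alpha^{\leq}_{-1}=\beta^{\geq}_4=\bot$ and, for $0\leq s\leq3$,
\begin{align*}
\beta^{\leq}_s&=[2](p_1\lor p_2\lor\alpha^{\leq}_{s-1}),&
\alpha^{\leq}_s&=\dia1(p_1\land p_2\land\beta^{\leq}_s),\\
\alpha^{\geq}_s&=[1](p_1\lor p_2\lor\beta^{\geq}_{s+1}),&
\beta^{\geq}_s&=\dia2(p_1\land p_2\land\alpha^{\geq}_s).
\end{align*}
All ranks occur, $p_1\land p_2$ holds exactly where $t=s$, and $p_1\lor p_2$ fails exactly where $t=s+1$. By upward induction, $\beta^{\leq}_s$ and $\alpha^{\leq}_s$ therefore define the columns and the rows of rank at most $s$. By downward induction, $\alpha^{\geq}_s$ and $\beta^{\geq}_s$ define the rows and the columns of rank at least $s$. So $\kappa_{st}=\alpha^{\leq}_s\land\alpha^{\geq}_s\land\beta^{\leq}_t\land\beta^{\geq}_t$ defines the worlds with ranks $(s,t)$.

For adjacent $a$ and $b$, the node $b$ is the child if the ranks are $(2,0)$ or $(3,1)$, and $a$ is the child if they are $(3,0)$ or $(2,1)$. Thus we may put
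\[\textstyle\mu=p_1\land(\kappa_{20}\lor\kappa_{31}),\qquad\nu=p_2\lor\bigvee\{\kappa_{st}\mid(s,t)\neq(3,0),(2,1)\}.\]
Let $\rho_{st}$ be $p_1\land p_2$ if $t=s$, let it be $\top$ if $t=s+1$, and let it be $p_1\lor p_2$ otherwise. Take the consequent
\[\textstyle\Box\bigvee_{s,t}(\kappa_{st}\land\rho_{st})\ \land\ \mathit{win}_k.\]
Its first conjunct holds in every $G(S)$. For tightness, let $f:F\to G(V_{2k})$ be as in the definition and let $x\in F$. Then $x$ satisfies some $\kappa_{st}\land\rho_{st}$. By (\ref{eq:pos}), $f(x)$ has ranks $(s,t)$. So the atoms true at $f(x)$ form a minimal set satisfying $\rho_{st}$. The atoms true at $x$ form a subset of it that also satisfies $\rho_{st}$, and hence the two sets are equal.
\end{proof}

\section{Conclusion}\label{sect:conclusion}

We asked which readings of Ought-implies-Can force a labelled calculus to use systems of rules. Over frames whose ideal worlds lie in the current moment, the answer depends both on the number of agents and on whose obligations are at issue. For one agent, local rules can enforce ability only by enforcing Horty's dominance ought. For several agents, all individual principles have local calculi, whereas joint principles require systems of arbitrary depth. Among the logics of \cite{BerLyo21}, a system of rules is indispensable for $\DS_1\{\D3,\D5\}$ alone.

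Three questions remain. First, without $\D3$ we treated only the logics $\DS_n\mathsf X$, and we do not know whether all individual principles have level $0$ in that setting. Second, for two agents we showed that the levels of joint principles are unbounded, but not that every level occurs. Last, the proof of Thm.~\ref{thm:joint} uses the absence of equality, because modal formulae do not control how many worlds an outcome has. The theorem makes no claim about systems of rules with equality.

\appendix

\section{Construction of Thin Frames}\label{app:cover}

\begin{proof}[Proof of Lem.~\ref{lem:cover}]
We (1) construct $F$, (2) check that it is thin and maps onto $G$, and (3) show that it validates the required principles. Throughout, $I_i$ refers to $G$ and $I_i^F$ to $F$.

(1) For each agent $l$, let $K_l$ consist of countably infinitely many copies of each $l$-choice of $G$. We take the sets $K_l$ to be disjoint and write $\pi(c)$ for the choice of which $c$ is a copy. A \emph{profile} is a tuple $\bar c\in K_1\times\dots\times K_n$. It determines the outcome $O(\bar c)=\bigcap_l\pi(c_l)$ of $G$.

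We \emph{select} some profiles $\bar c$ and give each a \emph{label} in $O(\bar c)$, so as to meet the following demands:
\begin{itemize}\itemsep0pt
\item[(i)] For each $g\in G$, some selected profile has label $g$.
\item[(ii)] For each copy $c$ and each $i$ with $\pi(c)\cap I_i\neq\emptyset$, some selected profile contains $c$ and has its label in $I_i$.
\end{itemize}
There are countably many demands, and we meet them one at a time. For each, choose a suitable label $g$. Then choose a profile $\bar c$ with $g\in O(\bar c)$ whose entries, apart from the entry prescribed in case (ii), occur in no previously selected profile. This is possible because only finitely many copies have been used. As $n\geq2$, at least one entry is new, so no profile is labelled twice. A copy is used at most once as a new entry and at most $n$ times as a prescribed one. Thus:
\begin{itemize}
\item[(iii)] Each copy occurs in at most $n+1$ selected profiles.
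\end{itemize}
The worlds of $F$ are the pairs $(\bar c,g)$ with $g\in O(\bar c)$, where $g$ must be the label of $\bar c$ if $\bar c$ is selected. They form one moment. Two worlds share an $l$-choice iff they have the same entry $c_l$. We identify this choice with $c_l$. Every profile carries a world, so \textbf{C3} holds and outcomes correspond to profiles. Put
\[(\bar c,g)\in I_i^F\quad\text{iff}\quad\text{some $\pi(c_l)$ is $i$-full, or $\bar c$ is selected and $g\in I_i$.}\]

(2) Let $f(\bar c,g)=g$. Given a copy $c$ and $g\in\pi(c)$, infinitely many profiles $\bar c$ contain $c$ and have $g\in O(\bar c)$, again because $n\geq2$. By (iii), one of them is not selected. So $f$ maps the choice $c$ onto $\pi(c)$. By (i), it maps $F$ onto $G$ and $I_i^F$ onto $I_i$. Hence $f$ is a surjective bounded morphism.

If $c$ is $i$-full, then so is its image $\pi(c)$, and the converse holds by definition of $I_i^F$. If $c$ meets $I_i^F$, then $\pi(c)$ meets $I_i$, and the converse holds by (ii). Reading $p$ as $I_i^F$ in $F$ and as $I_i$ in $G$, we conclude:
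\begin{equation}\label{eq:lit}
\text{the literals $[l]p$ and $\dia lp$ have the same truth value at $x$ and $f(x)$.}
\end{equation}
Selected profiles carry a single world, and for the other profiles membership in $I_i^F$ does not depend on $g$. This gives \textbf{T1}. An $i$-stray world must have a selected profile, so (iii) gives \textbf{T2}.

(3) By Lem.~\ref{lem:min} and~\ref{lem:nf}, it suffices to show for each $i$ that every basic formula true in $G$ is true in $F$.

Suppose that $g$ witnesses $\Diamond\gamma$ or $\ominus_j\gamma$ in $G$. By (i), there is a world $x=(\bar c,g)$ with $\bar c$ selected. It is ideal for exactly the same agents as $g$. By (\ref{eq:lit}), it is a witness in $F$.

Suppose that $\Box\delta$ or $\otimes_j\delta$ is true in $G$. If $\delta$ has a disjunct $\dia lp$, a disjunct $p$ is redundant and we delete it. If $p$ is now not a disjunct, the claim follows from (\ref{eq:lit}) and $f(I_j^F)\subseteq I_j$. Otherwise $\delta$ is equivalent to $p$. If $\Box p$ holds in $G$, all choices of $G$ are $i$-full, so $I_i^F$ contains all worlds. If $\otimes_jp$ holds in $G$, then $I_j\subseteq I_i$, so $I_j^F\subseteq I_i^F$ by definition.
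\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We use the Ehrenfeucht--Fra\"iss\'e game for prefix classes. In the \emph{$(d,s)$-game from $A$ to $B$}, Spoiler picks at most $s$ elements in total, in $d$ possibly empty blocks. The first block is picked in $A$, the second in $B$, and so on alternately. Duplicator answers each block in the other structure. She wins if the two resulting tuples satisfy the same atomic formulae. If she has a winning strategy, then every prenex $\Pi_d$-sentence with at most $s$ quantifiers that is true in $B$ is true in $A$. On trees, she must preserve equality, the child relation and the depth of each node. On frames, she must preserve the three kinds of accessibility relation.

\begin{lemma}\label{lem:trees}
For $d\geq1$, Duplicator wins the $(d,2r)$-game from $U_d$ to $V_d$.
\end{lemma}

\begin{proof}
For $d=1$ she answers by the inclusion of $U_1$ in $V_1$. For $d+1$, she answers the first block by the inclusion of $U_{d+1}$ in $V_{d+1}$, pairing each copy of $V_d$ touched so far with itself. At least one of the $2r+1$ copies of $V_d$ below the root of $U_{d+1}$ is untouched. She pairs one such copy with the additional copy of $U_d$ in $V_{d+1}$.

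The remaining $d$ blocks begin in $V_{d+1}$. So on this special pair she can follow her strategy from $U_d$ to $V_d$. Whenever Spoiler enters an unpaired copy of $V_d$ on either side, she pairs it with an unpaired copy on the other side. At most $2r$ non-special pairs are ever formed, so there are enough copies. On these pairs she follows a fixed isomorphism, and she answers root by root. This preserves equality, the child relation and depth.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:lower}]
Suppose that $\LL_n(\theta)=\Log(T)$. By (\ref{eq:frames}), every $T$-frame is a $\D3$-frame validating $\theta$. Let $T_0\subseteq T$ be finite, and choose $r\geq1$ such that each of its sentences has a $\Pi_d$ prenex form with at most $r$ quantifiers. We construct a $\D3$-frame that satisfies $T_0$ and does not validate $\theta$. By Lem.~\ref{lem:min} and compactness, some $T$-frame then fails to validate $\theta$, which is a contradiction.

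(1) For a grid $G$, let $G^r$ be the one-moment frame with worlds $(g,\bar e)$, where $g\in G$ and $\bar e\in\{1,\dots,r\}^n$. Two worlds share an $l$-choice if their first components do and they have the same $e_l$. A world $(g,\bar e)$ is ideal for the same agents as $g$. The projection onto $G$ is a bounded morphism that respects the ideal valuations. By Lem.~\ref{lem:min}, $G^r$ validates $\theta$ iff $G$ does.

Put $G=G(V_d)$ and $H=G(U_d)$. Let $\Delta$ be the Jankov--Fine formula of the finite frame $G^r$ (cf.\ \cite{BlaRijVen01}). It has an atom $q_g$ for each world $g$ of $G^r$. It states that throughout the current moment exactly one $q_g$ holds and that, for each modality and all $g,g'$, the atom $q_g$ implies the corresponding diamond of $q_{g'}$ or its negation, according to whether $g$ is related to $g'$. This formula is satisfiable on $G^r$, so $\neg\Delta\notin\LL_n(\theta)$. Hence $\Delta$ is satisfied in a moment $m$ of some $T$-frame $F$. Sending each world of $m$ to the $g$ for which $q_g$ holds is a bounded morphism from $m$ onto $G^r$.

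Composing with the projection gives a bounded morphism $f$ from $m$ onto $G$. For every agent $l$, each $l$-choice of $G$ is the image of at least $r$ different $l$-choices of $m$. By tightness, each $x\in m$ is ideal for the same agents as $f(x)$. The projection from $H^r$ onto $H$ has these two properties as well.

(2) Let $F'$ result from $F$ by replacing the moment $m$ with $H^r$. This is a $\D3$-frame that does not validate $\theta$. To see that it satisfies $T_0$, we show that Duplicator wins the $(d,r)$-game from $F'$ to $F$.

She answers a world outside the exchanged moment by the same world. A world of $H^r$ or of $m$ projects to a row and a column. She answers these by her strategy from Lem.~\ref{lem:trees}, answering extra rows and columns by themselves. This uses at most $2r$ nodes in total, and it yields a world $g$ of the other grid. For each agent $l$ she then picks an $l$-choice lying over the $l$-choice of $g$, as follows. If Spoiler's world shares its $l$-choice with a world previously played on that side, she takes the $l$-choice of that world's partner. It lies over the $l$-choice of $g$, because the strategy on trees preserves equality. Otherwise she takes an $l$-choice not used so far, which is possible because at least $r$ are available. By \textbf{C3}, the $n$ choices contain a common world. It projects to $g$, and she plays it.

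This strategy preserves $\RB$ and each $R_{[l]}$ in both directions. It preserves membership in each $I_i$, because it preserves depth and adjacency. In a $\D3$-frame, $\RO i$ is determined by $\RB$ and $I_i$, so it is preserved too. Hence Duplicator wins, and $F'$ satisfies $T_0$.
\end{proof}

\end{document}
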